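# Learning Theory Estimates via Deletion of One Sample Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the main theorem of Smale and Zhou on least square Tikhonov regularization in a reproducing kernel Hilbert space (RKHS). It keeps the original hypotheses and lowers the constant from 6 to 2. One convexity estimate, used twice, bounds the mean square of the error and the effect of deleting a sample point. A scalar variance computation then gives the exponential tail. The proof is self-contained and needs no Bennett or Bernstein inequality, no uniform bound on the regularized functions, and no division into cases according to the regularization parameter. The same tools give the total error in the RKHS norm and the sample error in $L^2$.

*AMS classification:* 68T05, 62G08, 60E15.

*Key words and phrases:* Learning theory, Reproducing kernel Hilbert space, Regularization scheme, Leave-one-out stability, Efron–Stein inequality.

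## 1. Introduction

One thought guides this note:

*A regularized fit depends on a sample point only as much as it misses that point, and it cannot miss many points by much.*

We work in the model of Smale and Zhou [13]. Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $X\times\mathbb R$ with $|y|\le M$ almost surely. We may thus regard $\rho$ as a measure on $Z=X\times[-M,M]$. Write $\rho_X$ for its marginal on $X$ and $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. The **regression function** $f_\rho(x)=\int y\,d\rho(y|x)$ is to be learned from a sample $\mathbf z=(z_1,\dots,z_m)$ of independent points $z_i=(x_i,y_i)$ with law $\rho$.

Fix a **Mercer kernel** $K$, that is, a continuous, symmetric, positive semidefinite function on $X\times X$. Its **reproducing kernel Hilbert space** $\mathcal H_K$ contains the functions $K_x=K(x,\cdot)$, and for $f\in\mathcal H_K$ and $x\in X$,

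$$
f(x)=\langle f,K_x\rangle_K,\qquad \|K_x\|_K\le\kappa:=\sup_{t\in X}\sqrt{K(t,t)}. \tag{1.1}
$$

We take $\kappa,M>0$, since otherwise all the minimizers below vanish.

**Learning Scheme.** For $\lambda>0$,

$$
f_{\mathbf z,\lambda}:=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m (y_i-f(x_i))^2+\lambda\|f\|_K^2\Big\}. \tag{1.2}
$$

The main result of [13] bounds the sample error of (1.2) in $\mathcal H_K$ at the order $1/(\sqrt m\,\lambda)$. Worst-case bounded differences, the tool of [5], lose a factor $1+\kappa/\sqrt\lambda$ here. The proof in [13] avoids this loss in three steps. It imports Pinelis's Bennett inequality for vector-valued martingales [11], supplies that inequality with a uniform bound of order $1/\sqrt\lambda$, and treats small $\lambda$ by a separate argument. Later refinements such as [4], [7] also rest on Bernstein inequalities in Hilbert space. The elementary analyses in [10], [15] do without them, but bound the risk in expectation. Exponential bounds for risk estimates in ridge regression have been derived from stability in [1], [9], by means of entropy inequalities.

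Here all three steps are removed, and only second moments are computed. The ingredients are classical and are credited where they appear. Our contribution is to combine them so that they give the full theorem.

## 2. Main Results in the Norm of $\mathcal H_K$

The counterpart of (1.2) for the measure $\rho$ itself is

$$
f_\lambda:=\arg\min_{f\in\mathcal H_K}\big\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\big\}. \tag{2.1}
$$

Both minimizers do at least as well as $f=0$. For $f_\lambda$, this bounds the squared residual $(y-f_\lambda(x))^2$ on average over $\rho$, which suffices for the mean square of the error. For $f_{\mathbf z,\lambda}$, it bounds $\sum_i(y_i-f_{\mathbf z,\lambda}(x_i))^2$ for *every* sample. We shall draw the tail estimate from this second fact, and so never need to know how large $f_\lambda(x)$ can be.

The outcome is [13, Theorem 1], with 2 in place of 6.

**Theorem 1.** *Suppose $|y|\le M$ almost surely. For all $m\ge1$, $\lambda>0$ and $0<\delta<1$, with probability at least $1-\delta$,*

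$$
\|f_{\mathbf z,\lambda}-f_\lambda\|_K\le\frac{2\kappa M\log(2/\delta)}{\sqrt m\,\lambda}.
$$

The total error involves the **integral operator** $L_Ku=\int_X u(x)K_x\,d\rho_X(x)$, which is compact, self-adjoint and nonnegative on $L^2_{\rho_X}$. If $f_\rho=L_K^ru$ for some $u\in L^2_{\rho_X}$, then $\|L_K^{-r}f_\rho\|_\rho$ denotes the least norm of such a $u$. For $r\ge\frac12$, we identify $f_\rho$ with the element of $\mathcal H_K$ given by its eigenfunction expansion.

**Theorem 2.** *Suppose in addition that $f_\rho\ne0$ lies in the range of $L_K^r$, where $\frac12<r\le\frac32$. Put $B=\|L_K^{-r}f_\rho\|_\rho$ and $\lambda=(3\kappa M/B)^{2/(1+2r)}m^{-1/(1+2r)}$. For $0<\delta<1$, with probability at least $1-\delta$,*

$$
\|f_{\mathbf z,\lambda}-f_\rho\|_K\le 3\log(2/\delta)\,(3\kappa M)^{(2r-1)/(2r+1)}B^{2/(2r+1)}\Big(\frac1m\Big)^{(2r-1)/(4r+2)}. \tag{2.2}
$$

**Remark.** For $r\le1$ this is [13, Theorem 2], with 3 in place of 4. The extension to $r\le\frac32$ is due to Ha Quang Minh, in the appendix of [13]. The applications in [13] to $C^s$ convergence and to classification use the randomness of the sample only through that theorem, so they follow as before.

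## 3. Probability Estimates by Second Moments

Let $\nu$ be a nonnegative Borel measure on $Z$ of mass at most 1. Allowing mass less than 1 lets us delete a sample point without rescaling. The functional

$$
J_\nu(f)=\int_Z(y-f(x))^2\,d\nu+\lambda\|f\|_K^2
$$

is continuous and strongly convex on $\mathcal H_K$, so it has a unique minimizer $g_\nu$. By (1.1), its gradient is $-2R_\nu$, where

$$
R_\nu(f)=\int_Z(y-f(x))K_x\,d\nu-\lambda f .
$$

Our first lemma is the standard stability estimate for regularization. Versions of it appear in [3], [13], [14, Chap. 5] and [15].

**Lemma 1.** *The minimizer satisfies*

$$
R_\nu(g_\nu)=0,\qquad \int_Z(y-g_\nu(x))^2\,d\nu\le M^2, \tag{3.1}
$$

*and*

$$
\lambda\|g_\nu-f\|_K\le\|R_\nu(f)\|_K,\qquad\forall f\in\mathcal H_K. \tag{3.2}
$$

**Proof.** The gradient vanishes at $g_\nu$, and $J_\nu(g_\nu)\le J_\nu(0)\le M^2$. This gives (3.1). For $h=g_\nu-f$,

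$$
\langle R_\nu(f),h\rangle_K=\langle R_\nu(f)-R_\nu(g_\nu),h\rangle_K=\int_Z h(x)^2\,d\nu+\lambda\|h\|_K^2, \tag{3.3}
$$

and the Cauchy–Schwarz inequality gives (3.2). ∎

The second lemma concerns real random variables. It uses the Efron–Stein inequality [6], whose usual proof we include, and the idea of Gromov and Milman [8] of applying a variance inequality to a truncated function. A closely related argument is in [2, Sect. 3.6].

**Lemma 2.** *Let $U,U_1,\dots,U_m$ be bounded measurable real functions of $\mathbf z$, where $U_i$ does not depend on $z_i$. Suppose that*

$$
E(U^2)\le1\qquad\text{and}\qquad\sum_{i=1}^m(U-U_i)^2\le1\quad\text{for every }\mathbf z.
$$

*Then $q(s):=\operatorname{Prob}\{U>s\}\le2e^{-s/2}$ for all $s\ge0$.*

**Proof.** Fix $t\ge3$, and put $F=(U-t)_+$ and $F_i=(U_i-t)_+$. Let $E_i$ be conditional expectation given $z_1,\dots,z_i$, with $E_0=E$. The operators $P_i=E_i-E_{i-1}$ are mutually orthogonal projections in $L^2(\rho^m)$ with sum $I-E$. By independence $P_iF_i=0$, so

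$$
\operatorname{Var}F=\sum_iE\big[(P_i(F-F_i))^2\big]\le E\sum_i(F-F_i)^2 .
$$

The last sum is at most 1, because $|F-F_i|\le|U-U_i|$. It vanishes when $U\le t-1$, because then every $U_i\le t$. Hence $\operatorname{Var}F\le q(t-1)$.

On the other hand, $q(t)\le t^{-2}\le\frac19$ by Chebyshev's inequality. Let $F'$ be an independent copy of $F$. Considering the event that one of $F,F'$ is zero and the other exceeds 3, we get

$$
\operatorname{Var}F=\tfrac12E\big[(F-F')^2\big]\ge9\,(1-q(t))\,q(t+3)\ge8\,q(t+3).
$$

Since $8>e^2$, the two bounds give $q(s)\le e^{-2}q(s-4)$ for $s\ge6$. By induction, it suffices to check the claim on $[0,6]$. On $[0,1]$ we have $2e^{-s/2}>1$. On $[1,6]$ we have $q(s)e^{s/2}\le s^{-2}e^{s/2}$, and this convex function is below 2 at both endpoints. ∎

The main theorem now follows from two applications of Lemma 1.

**Proof of Theorem 1.** Let $\mu=\frac1m\sum_j\delta_{z_j}$ be the empirical measure, and let $\mu_i=\frac1m\sum_{j\ne i}\delta_{z_j}$. Then $g_\mu=f_{\mathbf z,\lambda}$. Also $g_\rho=f_\lambda$, since $J_\rho$ differs by a constant from the functional in (2.1).

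The vector $R_\mu(f_\lambda)$ is the average of the independent vectors $(y_j-f_\lambda(x_j))K_{x_j}-\lambda f_\lambda$, each of mean $R_\rho(f_\lambda)=0$. Variances add, and a variance is at most the second moment. So (3.1) for $\rho$ gives

$$
E\|R_\mu(f_\lambda)\|_K^2\le\frac{\kappa^2}{m}\int_Z(y-f_\lambda(x))^2\,d\rho\le\frac{\kappa^2M^2}{m}. \tag{3.4}
$$

Since $R_\mu(f_{\mathbf z,\lambda})=0$, deleting the $i$th point leaves $R_{\mu_i}(f_{\mathbf z,\lambda})=-\frac1m(y_i-f_{\mathbf z,\lambda}(x_i))K_{x_i}$. So (3.1) for $\mu$ gives, for every sample,

$$
\sum_{i=1}^m\|R_{\mu_i}(f_{\mathbf z,\lambda})\|_K^2\le\frac{\kappa^2}{m}\int_Z(y-f_{\mathbf z,\lambda}(x))^2\,d\mu\le\frac{\kappa^2M^2}{m}. \tag{3.5}
$$

Now set

$$
U=\frac{\sqrt m\,\lambda}{\kappa M}\,\|f_{\mathbf z,\lambda}-f_\lambda\|_K,\qquad U_i=\frac{\sqrt m\,\lambda}{\kappa M}\,\|g_{\mu_i}-f_\lambda\|_K .
$$

These functions are continuous on the compact space $Z^m$, by (3.2), and $U_i$ does not depend on $z_i$. From (3.2) and (3.4) we get $E(U^2)\le1$. From the triangle inequality, (3.2) and (3.5) we get

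$$
\sum_i(U-U_i)^2\le\frac{m\lambda^2}{\kappa^2M^2}\sum_i\|g_{\mu_i}-f_{\mathbf z,\lambda}\|_K^2\le1 .
$$

Lemma 2 with $s=2\log(2/\delta)$ completes the proof. ∎

Theorem 2 also requires the approximation error. The bound is known (see [13, Lemma 3 and Appendix]), and we include its usual spectral proof.

**Lemma 3.** *If $f_\rho$ lies in the range of $L_K^r$, where $\frac12<r\le\frac32$, then for every $\lambda>0$,*

$$
\|f_\lambda-f_\rho\|_K\le\lambda^{r-1/2}\|L_K^{-r}f_\rho\|_\rho .
$$

**Proof.** Let $\{\varphi_k\}$ be an orthonormal basis of $(\ker L_K)^\perp\subset L^2_{\rho_X}$ consisting of eigenfunctions, with eigenvalues $\gamma_k>0$. By (1.1), $\langle L_Ku,f\rangle_K=\int_X uf\,d\rho_X$. Hence the functions $e_k=\gamma_k^{-1/2}L_K\varphi_k$ are orthonormal in $\mathcal H_K$. With $\theta=r-\frac12\in(0,1]$, the hypothesis reads

$$
f_\rho=\sum_k\gamma_k^{\theta}a_ke_k,\qquad\sum_ka_k^2=\|L_K^{-r}f_\rho\|_\rho^2 .
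$$

The function $f=\sum_k\frac{\gamma_k}{\gamma_k+\lambda}\gamma_k^\theta a_ke_k$ satisfies $R_\rho(f)=L_K(f_\rho-f)-\lambda f=0$, so $f=f_\lambda$ by (3.2). Since $\gamma_k^\theta\lambda^{1-\theta}\le\gamma_k+\lambda$,

$$
\|f_\lambda-f_\rho\|_K^2=\sum_k\Big(\frac{\lambda\gamma_k^\theta}{\gamma_k+\lambda}\Big)^2a_k^2\le\lambda^{2\theta}\sum_ka_k^2 ,
$$

as claimed. ∎

**Proof of Theorem 2.** For the chosen $\lambda$,

$$
D:=\lambda^{r-1/2}B=\frac{3\kappa M}{\sqrt m\,\lambda}=(3\kappa M)^{(2r-1)/(2r+1)}B^{2/(2r+1)}m^{-(2r-1)/(4r+2)} .
$$

By Theorem 1 and Lemma 3, with probability at least $1-\delta$,

$$
\|f_{\mathbf z,\lambda}-f_\rho\|_K\le\big(\tfrac23\log(2/\delta)+1\big)D .
$$

This implies (2.2), because $1<2\log(2/\delta)$. ∎

## 4. The Sample Error in $L^2_{\rho_X}$

In the $L^2$ norm, the dependence on $\lambda$ improves from $1/\lambda$ to $1/\sqrt\lambda$. Smale and Zhou prove this in [13, Theorem 5], crediting the rate to Caponnetto and De Vito. We recover their result from Lemma 2. Their constant 12 in the bound becomes 3, and their constant 8 in the condition on $\lambda$ becomes 5.

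**Theorem 3.** *Suppose $|y|\le M$ almost surely, $0<\delta<1$, and $\lambda\ge5\kappa^2\log(4/\delta)/\sqrt m$. Then, with probability at least $1-\delta$,*

$$
\|f_{\mathbf z,\lambda}-f_\lambda\|_\rho\le\frac{3\kappa M\log(4/\delta)}{\sqrt{m\lambda}} .
$$

The gain comes from the term $\int h^2\,d\nu$ in (3.3), which was discarded above. As in [5], [13], we compare it with $\|h\|_\rho^2$ through a Hilbert–Schmidt norm. The rank-one operator $A_x=\langle\cdot,K_x\rangle_KK_x$ has $\|A_x\|_{HS}=\|K_x\|_K^2\le\kappa^2$. Its integral $T_\nu=\int_ZA_x\,d\nu$ satisfies $\langle T_\nu h,h\rangle_K=\int_Zh(x)^2\,d\nu$.

**Lemma 4.** *If $\|T_\nu-T_\rho\|_{HS}\le\lambda$, then $\sqrt\lambda\,\|g_\nu-f\|_\rho\le\|R_\nu(f)\|_K$ for all $f\in\mathcal H_K$.*

**Proof.** Put $h=g_\nu-f$. The Hilbert–Schmidt norm dominates the operator norm, so the hypothesis, (3.3) and (3.2) give in turn

$$
\|h\|_\rho^2\le\int_Zh(x)^2\,d\nu+\lambda\|h\|_K^2=\langle R_\nu(f),h\rangle_K\le\frac1\lambda\|R_\nu(f)\|_K^2 .
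$$

Taking square roots proves the lemma. ∎

We now repeat the proof of Theorem 1, cutting off the error where Lemma 4 does not apply.

**Proof of Theorem 3.** Put $\ell=\log(4/\delta)$ and $\Lambda=\sqrt m\,\lambda/\kappa^2$, so that $\Lambda\ge5\ell$. Define

$$
U=\frac{\sqrt{m\lambda}}{\kappa M}\|g_\mu-f_\lambda\|_\rho,\qquad W=\frac{\sqrt m}{\kappa^2}\|T_\mu-T_\rho\|_{HS},\qquad V=\min\{U,(\Lambda-W)_+\},
$$

and define $U_i,W_i,V_i$ in the same way with $\mu_i$ in place of $\mu$.

The operator $T_\mu$ is the average of the independent operators $A_{x_j}$, each of mean $T_\rho$. Hence $E(W^2)\le1$ and $|W-W_i|\le1/\sqrt m$, and Lemma 2 applies to $W$.

We check that it also applies to $V/\sqrt2$. If $W>\Lambda$, then $V=0$. Otherwise Lemma 4 gives $V\le U\le\frac{\sqrt m}{\kappa M}\|R_\mu(f_\lambda)\|_K$. Thus $E(V^2)\le1$ by (3.4).

If $W_i>\Lambda$, then $V_i=0$ and $0\le V\le(\Lambda-W)_+\le1/\sqrt m$. Otherwise Lemma 4 for $\mu_i$ gives $|U-U_i|\le\frac{\sqrt m}{\kappa M}\|R_{\mu_i}(f_{\mathbf z,\lambda})\|_K$, and we use $|V-V_i|\le\max\{|U-U_i|,|W-W_i|\}$. In either case,

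$$
(V-V_i)^2\le\frac{m}{\kappa^2M^2}\|R_{\mu_i}(f_{\mathbf z,\lambda})\|_K^2+\frac1m .
$$

By (3.5), $\sum_i(V-V_i)^2\le2$, as required.

Apply Lemma 2 with $s=2\ell$ to both $W$ and $V/\sqrt2$. With probability at least $1-\delta$, we have $W\le2\ell$ and $V\le2\sqrt2\,\ell$. On this event $V<3\ell\le\Lambda-W$, so the minimum defining $V$ is attained by $U$. Therefore $U<3\ell$, which is the stated bound. ∎

## References

[1] K. Abou-Moustafa, C. Szepesvári (2019): *An exponential Efron–Stein inequality for $L_q$ stable learning rules*. arXiv:1903.05457.

[2] S. Boucheron, G. Lugosi, P. Massart (2013): Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford: Oxford University Press.

[3] O. Bousquet, A. Elisseeff (2002): *Stability and generalization*. J. Mach. Learn. Res., **2**:499–526.

[4] A. Caponnetto, E. De Vito (2007): *Optimal rates for the regularized least-squares algorithm*. Found. Comput. Math., **7**:331–368.

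[5] E. De Vito, A. Caponnetto, L. Rosasco (2005): *Model selection for regularized least-squares algorithm in learning theory*. Found. Comput. Math., **5**:59–85.

[6] B. Efron, C. Stein (1981): *The jackknife estimate of variance*. Ann. Statist., **9**:586–596.

[7] S. Fischer, I. Steinwart (2017): *Sobolev norm learning rates for regularized least-squares algorithm*. arXiv:1702.07254.

[8] M. Gromov, V. D. Milman (1983): *A topological application of the isoperimetric inequality*. Amer. J. Math., **105**:843–854.

[9] A. Maurer (2017): *A Bernstein-type inequality for functions of bounded interaction*. arXiv:1701.06191.

[10] J. Mourtada, L. Rosasco (2022): *An elementary analysis of ridge regression with random design*. arXiv:2203.08564.

[11] I. Pinelis (1994): *Optimum bounds for the distributions of martingales in Banach spaces*. Ann. Probab., **22**:1679–1706.

[12] S. Shalev-Shwartz, S. Ben-David (2014): Understanding Machine Learning: From Theory to Algorithms. Cambridge: Cambridge University Press.

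[13] S. Smale, D.-X. Zhou (2007): *Learning theory estimates via integral operators and their approximations*. Constr. Approx., **26**:153–172.

[14] I. Steinwart, A. Christmann (2008): Support Vector Machines. New York: Springer-Verlag.

[15] T. Zhang (2003): *Leave-one-out bounds for kernel methods*. Neural Comput., **15**:1397–1437.

**Acknowledgements.** The random vector in (3.4) is the one studied by Smale and Zhou [13]. The bound on the effect of a deleted point by its residual, which underlies (3.5), is taken from Zhang [15]. Controlling such effects on average by the training error is likewise an established idea; see [15] and [12, Chap. 13].
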